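# A Short Convergence Proof for Column-Action Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Elfving, Hansen and Nikazad proved that cyclic block-column iteration converges to a least squares solution, whatever the rank of the matrix, when the weights are fixed and positive definite and the relaxation parameters are fixed and in the standard range. Their proof depends on Keller's theorem for singular matrix splittings. We give a short, self-contained proof. The decrease of the residual forces the updates to tend to zero. Some finite affine combination of the updates must then vanish, and the same combination of the iterates is the limit. The argument also covers pseudoinverse weights for rank-deficient blocks.

**Keywords** Algebraic iterative reconstruction · Block-iteration · Least squares · Singular systems · Convergence

**Mathematics Subject Classification (2000)** 65F10 · 65F20

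## 1 Introduction

Algebraic reconstruction in computed tomography leads to large systems

$$
Ax\approx b,\qquad A\in\mathbb R^{m\times n},
$$

which may be both rank deficient and inconsistent. Column-action methods correct one block of unknowns at a time, with the goal of solving the normal equations

$$
A^TAx=A^Tb. \tag{1}
$$

The main theorem of Elfving, Hansen and Nikazad [5, Proposition 3] gives a range of relaxation parameters for which the stationary cyclic method converges to a solution of (1), for all $A$ and $b$. Its proof expresses a cycle as a splitting of $A^TA$, applies a theorem of Keller [7], and identifies the limit of the powers of the iteration matrix. For the general theory of semidefinite systems see also Dax [4] and [6], [8]. For the coordinate-descent viewpoint see [9].

It is easy to show that the residual norm decreases. This idea goes back at least to Reich [10], and its use for singular systems is classical [4], [7]. The difficulty is that the residual does not register movement in the null space of $A$, so even boundedness of the iterates is not evident. The shortest standard remedy we know is to fix a least squares solution, pass to the error modulo the null space, obtain a uniform contraction there by compactness or by eigenvalues, and then control the remaining component by a geometric series.

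We replace these steps by one observation: *the affine hull of the updates is closed*. The resulting proof needs no splitting, no decomposition of the space, no contraction factor and no spectral information about the iteration matrix. Boundedness of the iterates and solvability of (1) come out as consequences.

The argument has two further antecedents. First, vanishing updates are known to imply convergence for affine nonexpansive maps that have a fixed point [1, Theorem 3.3]. In finite dimensions the Jordan form gives this implication without those two assumptions, so we do not claim the statement of Lemma 1 below as new. Second, recovering a fixed point from a vanishing affine combination of updates is the idea behind the polynomial extrapolation of Cabay and Jackson [3], which is applied to Kaczmarz's method in [2]. There the coefficients usually come from a minimal polynomial, assuming that 1 is not an eigenvalue of the iteration matrix. Our contribution is to obtain the coefficients from closedness and to use them to prove convergence. We have not seen this proof elsewhere.

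Section 2 recalls the algorithm. Section 3 contains the proof, followed by special cases and a small example, and Section 4 concludes. Throughout, $\|\cdot\|$ is the 2-norm, $\rho(\cdot)$ the spectral radius, $\mathcal R(\cdot)$ the range, and $\dagger$ the Moore–Penrose pseudoinverse. An affine combination is a finite linear combination whose real coefficients sum to one.

## 2 Sequential Block-Column Iteration

Write $A=(A_1\ A_2\ \cdots\ A_q)$ with $A_i\in\mathbb R^{m\times n_i}$, and split $x$ into corresponding blocks $x_i\in\mathbb R^{n_i}$. Each block has a fixed relaxation parameter $\omega_i$ and a fixed symmetric weight matrix $M_i\in\mathbb R^{n_i\times n_i}$. The method of [5] is as follows.

**Algorithm BCI: Block-Column Iteration**

Choose $x^0\in\mathbb R^n$ and set $r^{0,1}=b-Ax^0$. In cycle $k=0,1,2,\ldots$, compute for $i=1,\ldots,q$

$$
x_i^{k+1}=x_i^k+\omega_iM_iA_i^Tr^{k,i},\qquad
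r^{k,i+1}=r^{k,i}-A_i(x_i^{k+1}-x_i^k), \tag{2}
$$

and then set $r^{k+1,1}=r^{k,q+1}$.

By induction, $r^{k,i}$ is the residual of the current vector:

$$
r^{k,i}=b-\sum_{j<i}A_jx_j^{k+1}-\sum_{j\ge i}A_jx_j^k. \tag{3}
$$

Step $i$ thus adds $\omega_iM_iA_i^T(b-Ax)$ to block $i$ of the current vector $x$, which is an affine operation. Composing the $q$ steps gives $x^{k+1}=T(x^k)$ for an affine map $T$ that does not depend on $k$. No formula for $T$ will be needed.

## 3 Convergence Analysis

### 3.1 The Convergence Theorem

We begin with the observation about affine hulls.

**Lemma 1** *Let $T:\mathbb R^n\to\mathbb R^n$ be affine and let $x^{k+1}=T(x^k)$. If $x^{k+1}-x^k\to0$, then $\{x^k\}$ converges.*

*Proof* The affine combinations of the vectors $x^{k+1}-x^k$ form an affine subspace of $\mathbb R^n$. This subspace is closed, so it contains their limit $0$. Hence there are real numbers $c_0,\ldots,c_s$ with

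$$
\sum_{j=0}^s c_j=1,\qquad \sum_{j=0}^s c_j(x^{j+1}-x^j)=0. \tag{4}
$$

Put $z=\sum_j c_jx^j$. Affine maps preserve affine combinations, so $T(z)=\sum_j c_jx^{j+1}=z$ by (4). Therefore

$$
z-x^k=T^k(z)-x^k=\sum_{j=0}^s c_j(x^{k+j}-x^k)\to0,
$$

because each $x^{k+j}-x^k$ is a sum of at most $s$ consecutive updates. ∎

It remains to show that the updates of Algorithm BCI tend to zero and to identify the limit.

**Theorem 1** *Let $A$, $b$ and $x^0$ be arbitrary. For $i=1,\ldots,q$, let $M_i$ be symmetric with $v^TM_iv>0$ for all nonzero $v\in\mathcal R(A_i^T)$, and assume that*

$$
\omega_i>0,\qquad \omega_i\rho_i<2,\qquad\text{where } \rho_i=\rho(A_iM_iA_i^T). \tag{5}
$$

*Then the iterates $x^k$ of Algorithm BCI converge to a solution of (1).*

*Proof* Put $S_i=A_iM_iA_i^T$ and $g_i^k=A_i^Tr^{k,i}$. The matrix $S_i$ is symmetric positive semidefinite, so $\|S_ir\|^2\le\rho_i\,r^TS_ir$ for all $r$. With $r=r^{k,i}$, equation (2) gives $r^{k,i+1}=r-\omega_iS_ir$, and hence

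$$
\begin{aligned}
\|r^{k,i}\|^2-\|r^{k,i+1}\|^2
&=2\omega_i\,r^TS_ir-\omega_i^2\|S_ir\|^2\\
&\ge\omega_i(2-\omega_i\rho_i)\,(g_i^k)^TM_i\,g_i^k\ \ge\ 0.
\end{aligned} \tag{6}
$$

The successive residual norms are thus nonincreasing. They converge, so the left side of (6) tends to zero as $k\to\infty$. Since $g_i^k$ lies in $\mathcal R(A_i^T)$, where $M_i$ is positive definite, (5) and (6) give $g_i^k\to0$ for every $i$.

It follows that $x_i^{k+1}-x_i^k=\omega_iM_ig_i^k\to0$, and by Lemma 1 the iterates converge to some $z$. Finally, (3) gives

$$
A_i^T(b-Az)=\lim_{k\to\infty}g_i^k=0,\qquad i=1,\ldots,q,
$$

which is (1). ∎

*Remark 1* Proposition 3 of [5] assumes that each $M_i$ is symmetric positive definite and that $\omega_i\in(\varepsilon,(2-\varepsilon)/\rho_i)$ for some $0<\varepsilon<2$. These assumptions imply ours, so Theorem 1 contains that result in full.

The consequence of Keller's theorem on which [5] relies is now a corollary. Let $W$ denote the linear part of $T$, that is, the iteration matrix.

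**Corollary 1** *Under the assumptions of Theorem 1, $\lim_{k\to\infty}W^k$ exists.*

*Proof* The matrix $W$ does not depend on $b$. For $b=0$ we have $x^k=W^kx^0$, and this sequence converges for every $x^0$. ∎

*Remark 2* Lemma 1 needs the same map $T$ in every cycle. The nonstationary loping and flagging variants, which are analyzed separately in [5, Section 4], are outside the scope of Theorem 1.

### 3.2 Some Special Cases

In the *SOR case*, $M_i=(A_i^TA_i)^\dagger$. This matrix is singular when $A_i$ has dependent columns, but it is always positive definite on $\mathcal R(A_i^TA_i)=\mathcal R(A_i^T)$. Moreover, $S_i=A_iA_i^\dagger$ is an orthogonal projector, so $\rho_i\le1$. Theorem 1 gives convergence for $\omega_i\in(0,2)$, with no rank condition on the blocks.

In the *Cimmino case*, the columns $a_i^1,\ldots,a_i^{n_i}$ of $A_i$ are assumed nonzero, and $M_i$ is diagonal with entries $1/(n_i\|a_i^j\|^2)$. Then

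$$
S_i=\frac1{n_i}\sum_{j=1}^{n_i}\frac{a_i^j(a_i^j)^T}{\|a_i^j\|^2}
$$

is an average of orthogonal projectors. Hence $\rho_i\le1$, and $\omega_i\in(0,2)$ is sufficient here too.

### 3.3 A Small Example

Let $A=(1\ \ 1)$, $b=1$, $q=2$ and $M_1=M_2=1$, so that $\rho_1=\rho_2=1$. Each cycle multiplies the residual by $(1-\omega_1)(1-\omega_2)$.

For $\omega_1=\omega_2=\tfrac12$ and $x^0=0$, the updates are $x^{k+1}-x^k=4^{-k}(\tfrac12,\tfrac14)^T$. Thus (4) holds with $c_0=-\tfrac13$ and $c_1=\tfrac43$, and the limit is

$$
z=-\tfrac13x^0+\tfrac43x^1=(\tfrac23,\tfrac13)^T.
$$

This solves the system, although it is not the solution of minimum norm. No convex combination of the updates vanishes here, which shows why Lemma 1 uses the affine hull.

For $\omega_1=\omega_2=1$ we find

$$
W=\begin{pmatrix}0&-1\\0&1\end{pmatrix},\qquad \|W\|=\sqrt2.
$$

A cycle can therefore increase Euclidean distances, so results for nonexpansive maps such as [1, Theorem 3.3] do not apply directly to the iterates.

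For $\omega_1=3$ and $\omega_2=1$, the residual is zero after one cycle, for every $b$ and $x^0$. Hence $W^2=W$ and the method converges although (5) fails. Thus (5) is sufficient but not necessary. In particular, the criterion stated as an equivalence in [5, Theorem 1], that all the matrices $2(\omega_iM_i)^{-1}-A_i^TA_i$ be positive definite, should be read as a sufficient condition. Only that direction is used in [5].

## 4 Conclusion

We proved the convergence theorem for stationary cyclic block-column iteration from one descent inequality and the closedness of affine subspaces of $\mathbb R^n$. Under the relaxation condition (5), the proof treats all ranks and all right-hand sides alike. Each symmetric weight matrix need only be positive definite on the row space of its block.

## References

1. Bauschke, H.H., Lukens, B., Moursi, W.M.: Affine nonexpansive operators, Attouch–Théra duality and the Douglas–Rachford algorithm. arXiv:1603.09418 (2016).
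2. Brezinski, C., Redivo-Zaglia, M.: Convergence acceleration of Kaczmarz's method. arXiv:1302.0196 (2013).
3. Cabay, S., Jackson, L.W.: A polynomial extrapolation method for finding limits and antilimits of vector sequences. SIAM J. Numer. Anal., 13, 734–752 (1976).
4. Dax, A.: The convergence of linear stationary iterative processes for solving singular unstructured systems of linear equations. SIAM Review, 32, 611–635 (1990).
5. Elfving, T., Hansen, P.C., Nikazad, T.: Convergence analysis for column-action methods in image reconstruction. Numer. Algorithms, 74, 905–924 (2017). Statements are cited as they appear in the authors' manuscript.
6. Frommer, A., Nabben, R., Szyld, D.B.: Convergence of stationary iterative methods for Hermitian semidefinite linear systems and applications to Schwarz methods. SIAM J. Matrix Anal. Appl., 30, 925–938 (2008).
7. Keller, H.B.: On the solution of singular and semidefinite linear systems by iteration. J. Soc. Indust. Appl. Math. Ser. B Numer. Anal., 2, 281–290 (1965).
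8. Lee, Y.-J., Wu, J., Xu, J., Zikatanov, L.: On the convergence of iterative methods for semidefinite linear systems. SIAM J. Matrix Anal. Appl., 28, 634–641 (2006).
9. Luo, Z.-Q., Tseng, P.: On the convergence of the coordinate descent method for convex differentiable minimization. J. Optim. Theory Appl., 72, 7–35 (1992).
10. Reich, E.: On the convergence of the classical iterative method of solving linear simultaneous equations. Ann. Math. Statist., 20, 448–451 (1949).
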